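\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[1]{\par\emph{Proof:} Given in Appendix~\ref{#1}.\par\medskip}

\begin{document}

\title{Stochastic Extremum Seeking without Slow Probing\\ and Its Optimal Rate for Nonlinear Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast extremum seeking can optimize an unknown stable nonlinear plant in discrete time from one noisy output. Firstly, we show that a linear program recovers the gradient of the output equilibrium map from a step response of length $O(\Lambda)$, where $\Lambda$ bounds $1+\sum_i|1-\lambda_i|^{-1}$ and the $\lambda_i$ are the poles of the linearized plant. This length can be far below the settling time. Secondly, we design a scheme whose probing signal has a fixed bandwidth and may be i.i.d.\ at the sampling rate. The whole closed loop converges to the exact optimum with probability one, under any measurement noise that has bounded second moments and is independent of the probing. For $d$ inputs, noise level $\sigma$ and fixed curvature bounds, a suitable bandwidth gives an expected cumulative squared error of order at most $d\sigma\sqrt{\Lambda T}$ as the number of steps $T$ tends to infinity. Finally, we prove that no controller improves this order, even if it knows the dynamics and the noise is bounded and ergodic. The slow probing required by singular perturbation methods is also shown to be suboptimal: for a certain ergodic noise, no controller with an asymptotically slow input attains the order $\sqrt T$.
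\end{abstract}

\section{Introduction}

Extremum seeking (ES) steers a plant to the maximum of its output equilibrium map without a model. It perturbs the input and correlates the output with the perturbation. For general nonlinear plants, the standard analysis combines averaging with singular perturbations \cite{KW00,TNM06}, or holds each input until the plant has nearly settled \cite{Khong15}. In both cases the probing must be slow compared with the plant. Fast probing has been analyzed under structural information, such as a Wiener--Hammerstein form, a known relative degree, or partial knowledge of a frequency response \cite{MM12,GB17,Pal25}.

Liu and Krstic \cite{LK16} developed discrete-time stochastic averaging and applied it to ES with an i.i.d.\ probing signal and bounded ergodic measurement noise. They obtained approximate convergence on long finite intervals. For dynamic plants they treated the reduced system, in which the state is frozen at its equilibrium. They left two problems open: a stronger form of convergence, and the analysis of the whole closed loop.

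For static maps much more is known. Almost sure convergence is studied in \cite{SS10,LM26}, and optimal rates in \cite{PT90,Shamir13,APT20}. For smooth strongly concave maps the optimal cumulative loss has order $d\sqrt T$. Random probing also tolerates essentially arbitrary noise that is independent of it \cite{Gran02,APT20}. For known linear dynamics, bandit control attains regret $\sqrt T$ up to logarithmic factors, even with adversarial costs \cite{SL24}. That method holds each decision for a time that grows with $T$.

A conflict arises when unknown dynamics and noise of unknown spectrum are both present. The equilibrium map is a zero-frequency property of the plant, which calls for slow probing. The noise may be concentrated at low frequencies, which calls for fast probing. In this paper we resolve this conflict, and with it the two problems of \cite{LK16}, for a redesigned scheme. Remarks~\ref{rem-mart} and~\ref{rem-lin} explain why a redesign is needed.

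In the first part we proceed in three steps: (i) we expand the response of the plant to a small input of arbitrary speed; (ii) we recover the static gain from a short, inexact step response by a linear program; (iii) we close the loop and prove almost sure convergence with a loss of order $d\sigma\sqrt{\Lambda T}$. In the second part we prove a lower bound of the same order, and we show that slow probing cannot attain it. We know of no earlier result that gives exact convergence with fixed-bandwidth probing for this class of plants, or that identifies how the optimal loss depends on the dynamics.

Several ideas come from earlier work. Using the static gain of a fitted dynamic model for on-line optimization goes back to Bamberger and Isermann \cite{BI78}, and transients of ES loops are extrapolated in \cite{Metsch22}. Choosing a filter by convex programming, and analyzing it by commuting it with an ideal filter, is the method of Juditsky and Nemirovski \cite{JN09}; see also \cite{Ost24}. Our ideal filter is built in the manner of multipliers in M\"untz approximation \cite{LuK71}. What matters here is that its norm does not grow with the order of the plant. The lower bounds use Assouad's method \cite{Tsy09}, as in the static case \cite{Shamir13}, together with a boundary reproducing kernel of the type studied in \cite{AC70}.

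Section~\ref{sec-problem} formulates the problem. Section~\ref{sec-general} states the general results on fast probing. Section~\ref{sec-es} gives the algorithm and its convergence theorem, Section~\ref{sec-lower} gives the lower bounds, and Section~\ref{sec-conc} concludes. All proofs are in the Appendix.

\paragraph*{Notation} $|\cdot|$ is the Euclidean norm, $\|X\|=(E|X|^2)^{1/2}$, and $u^{(i)}$ is the $i$th component of $u$. $\Pi_\Theta$ is the projection onto a closed convex set $\Theta$. The letter $C$ denotes constants that may change from line to line.

\section{Problem Formulation}\label{sec-problem}

Consider the plant
\begin{equation}\label{plant}
x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k,u_k)+W_k,\qquad k=0,1,\ldots,
\end{equation}
with state $x_k\in\R^n$, input $u_k\in\R^d$, measured output $y_k\in\R$ and noise $W_k$. Any inner stabilizing feedback is absorbed in $f$, and $n=0$ is the static case. A \emph{controller} chooses $u_k$ as a Borel function of $y_0,\ldots,y_{k-1}$ and of a random seed. Let $\Theta\subset\R^d$ be a known compact convex set with nonempty interior.

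\begin{assumption}\label{A1}
The maps $f,h$ are $C^3$, and there is a $C^3$ map $l$ with $f(l(\theta),\theta)=l(\theta)$. For every constant input $\theta\in\Theta$, all trajectories converge to $l(\theta)$, and the eigenvalues $\lambda_i(\theta)$ of $A(\theta)=f_x(l(\theta),\theta)$ lie in the open unit disc.
\end{assumption}

\begin{assumption}\label{A2}
The output equilibrium map $Q(\theta)=h(l(\theta),\theta)$ satisfies, for an unknown $\theta^*\in\Theta$ and known $0<\alpha\le\beta$,
\[
(\theta^*-\theta)^T\nabla Q(\theta)\ge\alpha|\theta-\theta^*|^2,\qquad
|\nabla Q(\theta)|\le\beta|\theta-\theta^*|,\qquad\theta\in\Theta .
\]
\end{assumption}

\begin{assumption}\label{A3}
The sequence $\{W_k\}$ is independent of the seed, and $\|W_k-w\|\le\sigma$ for all $k$, for some $\sigma>0$ and some unknown constant $w$.
\end{assumption}

\begin{assumption}\label{A4}
A number $\Lambda$ is known such that, counting multiplicities,
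\[
1+\sum_{i=1}^n\frac1{|1-\lambda_i(\theta)|}\le\Lambda,\qquad\theta\in\Theta .
\]
\end{assumption}

No growth or global Lipschitz condition is imposed, and $Q$ need not be concave. For $d=1$, suitable $\alpha,\beta$ exist whenever $Q'$ vanishes only at $\theta^*$ and $Q''(\theta^*)<0$. Assumption~\ref{A3} covers bounded ergodic noise, long-memory noise and all bounded deterministic sequences. A finite $\Lambda$ always exists by compactness, and Corollary~\ref{cor} treats the case in which it is unknown.

For poles in $[0,1)$, the sum in Assumption~\ref{A4} is the sum of the time constants $1/(1-\lambda_i)$. In general it can be much smaller than the settling time. For example, the poles $\pm r\sqrt{-1}$ allow $\Lambda=3$ for every $r<1$.

We write $\kappa=\beta/\alpha$ and $x^*=l(\theta^*)$. Performance is measured by the loss
\[
L_T=\sum_{k=0}^{T-1}|u_k-\theta^*|^2,
\]
which charges for probing as well as for estimation error. For inputs in $\Theta$, the regret $\sum_{k<T}(Q(\theta^*)-Q(u_k))$ lies between $\alpha L_T/2$ and $\beta L_T/2$.

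\begin{remark}\label{rem-mart}
In the notation of \cite[Sec.~V]{LK16} (arXiv version), the closed loop proposed there contains
\[
\hat\theta_{k+1}=\hat\theta_k+\epsilon\varrho\xi_k,\qquad
\xi_{k+1}=(1-\epsilon w_1)\xi_k+\epsilon w_1\big(h(x_k)+W_{k+1}-\zeta_k\big)\sin v_{k+1}.
\]
The variable $\sin v_{k+1}$ has mean zero and is independent of the past and of its coefficient. Hence $\hat\theta_k+\varrho\xi_k/w_1$ is a martingale for every plant, and has no drift toward $\theta^*$. The theorem of \cite{LK16} on the reduced system is not contradicted, but it does not carry over to this closed loop.
\end{remark}

\begin{remark}\label{rem-lin}
Other fixed signals do not remove the difficulty. Take $x_{k+1}=\lambda x_k+(1-\lambda)u_k$ and $h=x-u-u^2/2$, so that $\theta^*=0$. Let the probing signal $v$ and the demodulating signal $\psi$ be bounded, centered, and jointly stationary and ergodic. Put $c_j=E\psi_kv_{k-j}$ and suppose $c_0\ne0$. For $u_k=\theta+av_k$, in steady state,
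\[
E\psi_kh(x_k,u_k)=a\big(F(\lambda)-c_0-c_0\theta\big)+O(a^2),\qquad
F(\lambda)=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}c_j .
\]
The function $F$ is analytic on $(-1,1)$, and $F(1^-)=0$ by the ergodic theorem. So for all $\lambda$ outside a discrete set, the equilibrium $F(\lambda)/c_0-1+O(a)$ of the average system stays away from $\theta^*$ as $a\to0$. We therefore choose the demodulating filter from the data.
\end{remark}

\section{Statements of General Results on Fast Probing}\label{sec-general}

\subsection{Response to a small input of arbitrary speed}

With all derivatives taken at $(l(\theta),\theta)$, define the impulse response $g_0=h_u^T$, $g_j=(h_xA^{j-1}f_u)^T$ for $j\ge1$. The step response is
\begin{equation}\label{step}
S_j(\theta)=\sum_{i=0}^jg_i=\nabla Q(\theta)-\big(h_xA^j(I-A)^{-1}f_u\big)^T,\qquad j\ge0,
\end{equation}
and we put $S_j=0$ for $j<0$.

\begin{lemma}\label{lem-exp}
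Let Assumption~\ref{A1} hold and let $R>0$. There exist $a_*\in(0,1]$, $\rho\in(0,1)$ and $C$ with the following property. If $\theta\in\Theta$, $|x_0|\le R$, $0\le a\le a_*$ and $u_k=\theta+av_k$ with $|v_k|\le R$, then for all $k\ge0$
\begin{gather}
|x_k-l(\theta)|\le C(\rho^k+a),\label{exp1}\\
\Big|h(x_k,u_k)-Q(\theta)-a\sum_{i=0}^kg_i^Tv_{k-i}-a^2q_{k,\theta}(v_0,\ldots,v_k)\Big|\le C(\rho^k+a^3).\label{exp2}
\end{gather}
Here $q_{k,\theta}$ is a quadratic form that does not depend on $x_0$ or $a$. The sum in \eqref{exp2} and the value of $q_{k,\theta}$ are both bounded by $C$.
\end{lemma}
\pf{app-exp}

\subsection{Recovery of the gradient from a short transient}

From now on set
\[
D=2\lceil12\Lambda\rceil,\qquad N=3D\le78\Lambda .
\]

\begin{lemma}\label{lem-filter}
Under Assumptions~\ref{A1} and~\ref{A4}, for each $\theta\in\Theta$ there is a real polynomial $p^\circ(z)=\sum_{i=0}^{D-1}p^\circ_iz^i$ such that
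\[
p^\circ(1)=1,\qquad p^\circ(A(\theta))=0,\qquad\sum_i|p^\circ_i|\le\sqrt2 .
\]
\end{lemma}
\pf{app-filter}

The filter $p^\circ$ removes the transient from \eqref{step}, but it depends on the unknown poles. We replace it by the filter that makes the data most nearly constant. For $p\in\R^D$ and $z=(z_0,\ldots,z_{N-1})\in\R^N$, write $(p\star z)_j=\sum_{i=0}^{D-1}p_iz_{j+i}$, and consider the linear program
\begin{equation}\label{LP}
\min_{p\in\R^D,\ c\in\R}\ \sum_{j=0}^{2D-1}|(p\star z)_j-c|
\quad\text{subject to}\quad\sum_ip_i=1,\quad\sum_i|p_i|\le\sqrt2 .
\end{equation}
Its solution set is nonempty and compact. Let $\Phi(z)$ be the least optimal $c$. The function $\Phi$ is lower semicontinuous, hence Borel, and it depends on the plant only through $\Lambda$.

\begin{theorem}\label{thm-LP}
Under Assumptions~\ref{A1} and~\ref{A4}, for all $\theta\in\Theta$, $1\le i\le d$ and $z\in\R^N$,
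\[
|\Phi(z)-\partial_iQ(\theta)|\le\frac{12}N\sum_{j=0}^{N-1}\big|z_j-S^{(i)}_j(\theta)\big| .
\]
\end{theorem}
\pf{app-LP}

Thus extrapolation to steady state amplifies the mean error of the data by at most $12$, whatever the order, the damping or the multiplicity of the poles.

\section{Stochastic Extremum Seeking for Dynamic Systems}\label{sec-es}

Choose an integer $H\ge1$, a number $b>0$, an integer $K_0\ge2N$ and a point $\theta_0\in\Theta$. Let $s_k$, $k\in\mathbb Z$, be i.i.d.\ and uniform on $\{-1,1\}^d$. The probing signal is the stationary process
\[
v_k=H^{-1/2}(s_k+s_{k-1}+\cdots+s_{k-H+1}),
\]
which is i.i.d.\ when $H=1$. Put
\[
\mu=1+\kappa^{-2},\quad K_m=\lceil K_0\mu^m\rceil,\quad a_m=bK_m^{-1/4},\quad t_0=0,\quad t_{m+1}=t_m+K_m .
\]
During epoch $m$, that is, for $t_m\le k<t_{m+1}$, apply
\begin{equation}\label{alg1}
u_k=\theta_m+a_mv_k .
\end{equation}
Let $K_m'=K_m-N+1$ and $y_{-1}=0$. At the end of the epoch compute, for $0\le j<N$,
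\begin{equation}\label{alg2}
\hat r_j=\frac1{a_mK'_m}\sum_{k=t_m}^{t_{m+1}-N}(y_{k+j}-y_{t_m-1})s_k,\qquad
\hat S_j=\sqrt H\sum_{i=0}^{\lfloor j/H\rfloor}\hat r_{j-iH},
\end{equation}
and update
\begin{equation}\label{alg3}
\hat G_m^{(i)}=\Phi\big(\hat S_0^{(i)},\ldots,\hat S_{N-1}^{(i)}\big),\qquad
\theta_{m+1}=\Pi_\Theta\Big(\theta_m+\frac\alpha{\beta^2}\hat G_m\Big).
\end{equation}
Each epoch requires $d$ linear programs of size $O(\Lambda)$. Define $\Gamma=\sqrt H\lceil N/H\rceil$. The next lemma is the averaging step.

\begin{lemma}\label{lem-grad}
Consider \eqref{plant}, \eqref{alg1}--\eqref{alg3} under Assumptions~\ref{A1}--\ref{A4}, and suppose that $\{x_k\}$ is bounded by a deterministic constant. Put $\omega_m=\|Q(\theta_m)-h(x_{t_m-1},u_{t_m-1})\|$. Then for all large $m$,
\[
\|\hat G_m-\nabla Q(\theta_m)\|\le12\sqrt d\,\Gamma\Big(\frac{2\sigma+\omega_m}{a_m\sqrt{K_m'}}+CK_m^{-3/8}\Big).
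\]
\end{lemma}
\pf{app-grad}

We call the plant \emph{bounded-input bounded-state} (BIBS) if, from each initial state, the states reachable with inputs in any given bounded set form a bounded set.

\begin{theorem}\label{thm-main}
Consider the closed loop \eqref{plant}, \eqref{alg1}--\eqref{alg3} under Assumptions~\ref{A1}--\ref{A4}. For every $H$, $b$ and $R_0>0$ there is $K_*$ such that the following hold whenever $K_0\ge K_*$, $|x_0|\le R_0$ and $\theta_0\in\Theta$.

(i) The state is bounded by a deterministic constant, and
\[
|u_k-\theta^*|+|x_k-x^*|=o(k^{-1/4}\log k)\quad\text{a.s.}
\]

(ii) The loss satisfies
\begin{equation}\label{up1}
\limsup_{T\to\infty}\frac{EL_T}{\sqrt T}\le8\kappa d\Big(b^2+\frac{(120\,\sigma\Gamma)^2}{\alpha^2b^2}\Big).
\end{equation}
In particular, for $H=N$ and $b^2=120\,\sigma\sqrt N/\alpha$,
\begin{equation}\label{up2}
\limsup_{T\to\infty}\frac{EL_T}{\sqrt T}\le C_1\kappa\,\frac{d\sigma\sqrt\Lambda}\alpha,\qquad C_1=1920\sqrt{78}.
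\end{equation}

(iii) The actual output satisfies $E\big|\sum_{k<T}\big(Q(\theta^*)-h(x_k,u_k)\big)\big|=O(\sqrt T)$.

If the plant is BIBS, then (i)--(iii) hold for every $x_0$ and every $K_0\ge2N$.
\end{theorem}
\pf{app-main}

Boundedness of the state is a conclusion of the theorem. The bound \eqref{up2} involves neither the settling time nor the size of the nonlinearities. The choice $H=1$ shows that i.i.d.\ probing at the sampling rate, as in \cite{LK16}, also gives exact convergence and a loss of order $\sqrt T$. With $b$ optimized, its bound has $\Lambda$ in place of $\sqrt\Lambda$.

\begin{corollary}\label{cor}
Drop Assumption~\ref{A4}. In epoch $m$ use $\Lambda_m$ in place of $\Lambda$, where $\{\Lambda_m\}$ is any nondecreasing unbounded sequence with $1\le\Lambda_m\le m+1$. Keep $H$ and $b$ fixed. For $|x_0|\le R_0$ and all sufficiently large $K_0$, we have $(u_k,x_k)\to(\theta^*,x^*)$ a.s., and $EL_T=O(\Lambda_m^2\sqrt T)$ for $t_m\le T<t_{m+1}$.
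\end{corollary}
\pf{app-main}

So ignorance of the poles and of the order costs at most a factor that grows as slowly as one wishes.

\section{Lower Bounds for Arbitrary Controllers}\label{sec-lower}

Let $\varphi_\theta(u)=-\frac\alpha2|u-\theta|^2$. In this section the controller may know everything about the plant and the law of the noise, except $\theta^*$.

\begin{theorem}\label{thm-low}
Let $\lambda_1,\ldots,\lambda_n$ be any list of points in the open unit disc that is closed under conjugation, and put
\[
\Lambda_0=1+\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|1-\lambda_i|^2}.
\]
There exist a scalar-input linear system with $n$ states, these eigenvalues and unit static gain, and a bounded stationary ergodic noise of variance $\sigma^2$, with the following property. Let the plant be this linear system, started at zero and driven by $\varphi_{\theta^*}(u_k)$. Then for every controller and Lebesgue almost every $\theta^*\in\Theta$,
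\[
\limsup_{T\to\infty}\frac{EL_T}{\sqrt T}\ge\frac{d\sigma\sqrt{\Lambda_0}}{120\,\alpha}.
\]
\end{theorem}
\pf{app-low}

These plants are BIBS and have $Q=\varphi_{\theta^*}$. If $1-|\lambda_i|\ge\varpi|1-\lambda_i|$ for all $i$ and some $\varpi\in(0,1]$, then $\Lambda_0\ge\varpi(1+\sum_i|1-\lambda_i|^{-1})$. For poles in $[0,1)$ one can take $\varpi=1$. Thus \eqref{up2} is sharp for every such list of poles, up to a factor depending only on $\kappa$ and $\varpi$.

For the whole class, take $n=0$ if $\Lambda<2$, and the single pole $1-1/(\Lambda-1)$ otherwise. Then $\Lambda_0\ge\Lambda/2$, and Theorems~\ref{thm-main} and~\ref{thm-low} give
\begin{equation}\label{minimax}
\frac1{170}\,\frac{d\sigma\sqrt\Lambda}\alpha\ \le\
\inf_{\rm controllers}\ \sup\ \limsup_{T\to\infty}\frac{EL_T}{\sqrt T}\ \le\
C_1\kappa\,\frac{d\sigma\sqrt\Lambda}\alpha .
\end{equation}
The supremum is over all BIBS plants of any order, initial states and noises that satisfy Assumptions~\ref{A1}--\ref{A4}. Up to these constants, the dynamics have the same effect as multiplying the noise variance by $\Lambda$.

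To measure the speed of the input, put $V_T=\sum_{k=1}^{T-1}|u_k-u_{k-1}|^2$.

\begin{theorem}\label{thm-slow}
There is a stationary ergodic noise of variance $\sigma^2$ with the following property. For the static plant $y_k=\varphi_{\theta^*}(u_k)+W_k$, every controller and almost every $\theta^*\in\Theta$, the relations
\[
EL_T=O(\sqrt T)\qquad\text{and}\qquad EV_T=o(\sqrt T)
\]
do not both hold.
\end{theorem}
\pf{app-slow}

\begin{remark}
Suppose that a controller holds its input over deterministic intervals whose lengths tend to infinity, and that $EL_T=O(\sqrt T)$. Bounding each squared jump by $2|u_k-\theta^*|^2+2|u_{k-1}-\theta^*|^2$ gives $EV_T\le O(1)+(4/\ell)EL_{T+\ell}$ for every fixed $\ell$. Hence $EV_T=o(\sqrt T)$, which Theorem~\ref{thm-slow} excludes for almost every $\theta^*$. Removing the transient error by waiting longer and longer therefore cannot match Theorem~\ref{thm-main}. The noise in Theorem~\ref{thm-slow} satisfies Assumption~\ref{A3}, but it is not bounded.
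\end{remark}

\section{Concluding Remarks}\label{sec-conc}

A general stable nonlinear plant can be optimized with probability one by random probing of fixed bandwidth, once the demodulating filter is chosen from the data. The optimal loss \eqref{minimax} depends on the dynamics through the single number $\Lambda$.

The results have some limits. The parameter updates still slow down, and they are projected onto a known set. The bounds are asymptotic, and the time after which they apply depends on the plant, including its damping. The numerical constants have not been optimized. The exact dependence on $\kappa$, the optimal loss for an individual lightly damped plant, and the effect of process noise remain open.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Lemma~\ref{lem-exp}: expansion of the response}\label{app-exp}

All estimates are uniform in $\theta\in\Theta$. By compactness, the spectra of the matrices $A(\theta)$ lie strictly inside a circle of radius $\rho_0<1$. Cauchy's formula gives $|A(\theta)^kx|\le C_0\rho_0^k|x|$. The norm $|x|_\theta=\sup_{k\ge0}\rho_0^{-k}|A(\theta)^kx|$ therefore satisfies $|x|\le|x|_\theta\le C_0|x|$ and $|Ax|_\theta\le\rho_0|x|_\theta$.

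Put $\rho=(1+\rho_0)/2$ and $\tilde x_k=x_k-l(\theta)$. For $|\tilde x_k|\le1$ we have $\tilde x_{k+1}=A\tilde x_k+O(|\tilde x_k|^2+a)$. So there is $\delta>0$ such that
\begin{equation}\label{contr}
|\tilde x_{k+1}|_\theta\le\rho|\tilde x_k|_\theta+Ca\qquad\text{whenever }|\tilde x_k|_\theta\le\delta .
\end{equation}
For small $a$, the ball $|\tilde x|_\theta\le\delta$ is invariant.

For each $(x_0,\theta)$ with $|x_0|\le R$ and $\theta\in\Theta$, the trajectory with $a=0$ satisfies $|\tilde x_k|<\delta/C_0$ at some time $k$. By continuity, this inequality holds at the same time for all nearby pairs, all small $a$ and all admissible $v$. A finite cover yields $a_*$ and $k_*$ such that every trajectory under consideration enters the invariant ball by time $k_*$. Until then it is bounded, by continuity of $f$. With \eqref{contr} this proves \eqref{exp1}.

Let $f''$ and $h''$ be the second derivatives at $(l(\theta),\theta)$, regarded as quadratic maps of $(x,u)$. Define $\xi_0=\eta_0=0$ and
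\[
\xi_{k+1}=A\xi_k+f_uv_k,\qquad\eta_{k+1}=A\eta_k+\tfrac12f''(\xi_k,v_k).
\]
Both sequences are bounded. The first is linear in $v$ and the second is quadratic.

By Taylor's formula and \eqref{exp1}, $\tilde x_k-a\xi_k$ obeys a linear recursion with matrix $A$, bounded initial value and forcing $O(\rho^k+a^2)$. Since $\rho_0<\rho$, it is $O(\rho^k+a^2)$. The recursion for $\tilde x_k-a\xi_k-a^2\eta_k$ then has forcing
\[
O\big((\rho^k+a^2)(\rho^k+a)\big)+O\big((\rho^k+a)^3\big)=O(\rho^k+a^3),
\]
so this sequence is $O(\rho^k+a^3)$. Expanding $h$ in the same way gives
\[
h(x_k,u_k)=Q(\theta)+a(h_x\xi_k+h_uv_k)+a^2\big(h_x\eta_k+\tfrac12h''(\xi_k,v_k)\big)+O(\rho^k+a^3),
\]
which is \eqref{exp2}.

\subsection{Proof of Lemma~\ref{lem-filter}: a short annihilating filter}\label{app-filter}

Let $b_m(z)=(1+z+\cdots+z^{m-1})/m$ and $|z|=1$. For $0<r<m$, the triangle and Cauchy--Schwarz inequalities give
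\[
|1-z^m|^2\le\big(|1-z^r|+|1-z^{m-r}|\big)^2\le\frac m{r(m-r)}\big((m-r)|1-z^r|^2+r|1-z^{m-r}|^2\big).
\]
Since $\sum_rr(m-r)=m(m^2-1)/6$, it follows that
\begin{align*}
m^2\big(1-|b_m(z)|^2\big)&=\sum_{0\le i<j<m}|z^i-z^j|^2\\
&=\frac12\sum_{r=1}^{m-1}\big((m-r)|1-z^r|^2+r|1-z^{m-r}|^2\big)\ge\frac{m^2-1}{12}|1-z^m|^2 .
\end{align*}
Using $|1-z^m|=m|1-z||b_m(z)|$, we obtain
\begin{equation}\label{fejer}
|b_m(z)|^2\Big(1+\frac{m^2-1}{12}|1-z|^2\Big)\le1,\qquad|z|=1 .
\end{equation}

For an eigenvalue $\lambda$, put $\tau=1/|1-\lambda|\ge1/2$ and $m=\lceil4\tau\rceil$. Then $m^2-1\ge12\tau^2$. Define
\[
P_\lambda(z)=\frac{(z-\lambda)(1-\lambda z)}{(1-\lambda)^2}\,b_m(z)^2
=\Big(z-\frac{\lambda(1-z)^2}{(1-\lambda)^2}\Big)b_m(z)^2 .
\]
We have $P_\lambda(1)=1$, $P_\lambda(\lambda)=0$ and $\deg P_\lambda\le2m\le12\tau$. On the unit circle the first factor has modulus at most $1+\tau^2|1-z|^2$, so $|P_\lambda|\le1$ by \eqref{fejer}.

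Set $p^\circ=b_{D/2}\prod_{i=1}^nP_{\lambda_i(\theta)}$. This polynomial is real, because the eigenvalues are closed under conjugation. It satisfies $p^\circ(1)=1$, and its degree is at most $D/2-1+12(\Lambda-1)<D$. It is divisible by the characteristic polynomial of $A(\theta)$, so $p^\circ(A(\theta))=0$. Finally, $|p^\circ|\le|b_{D/2}|$ on the circle. Parseval's identity gives $\sum_i(p_i^\circ)^2\le2/D$, and the Cauchy--Schwarz inequality gives $\sum_i|p^\circ_i|\le\sqrt2$.

\subsection{Proof of Theorem~\ref{thm-LP}: stability of the extrapolation}\label{app-LP}

Write $z^\circ_j=S_j^{(i)}(\theta)$, $c^\circ=\partial_iQ(\theta)$, $\eta=z-z^\circ$ and $\mathcal E=\sum_{j<N}|\eta_j|$. By \eqref{step} and Lemma~\ref{lem-filter}, $(p^\circ\star z^\circ)_j=c^\circ$ for all $j\ge0$. Hence $(p^\circ,c^\circ)$ is feasible in \eqref{LP}, with value $\sum_{j<2D}|(p^\circ\star\eta)_j|\le\sqrt2\,\mathcal E$.

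Let $(p,c)$ be optimal and put $r_j=(p\star z)_j-c$. Then $\sum_{j<2D}|r_j|\le\sqrt2\,\mathcal E$. The two filters commute, and the coefficients of each sum to one. So for $0\le j<D$,
\[
(p^\circ\star r)_j=c^\circ-c+\big(p\star(p^\circ\star\eta)\big)_j .
\]
This identity uses only entries of $r$ with index below $2D$ and entries of $\eta$ with index below $3D$. Summing over $j$ and using the bounds on the two filters gives $D|c-c^\circ|\le2\mathcal E+2\mathcal E$. Since $N=3D$, the theorem follows.

\subsection{Proof of Lemma~\ref{lem-grad}: averaging over one epoch}\label{app-grad}

Write $K,K',a$ for $K_m,K_m',a_m$, and note that $K'\ge K/2$. Let $\mathcal G$ be the $\sigma$-field generated by the whole noise sequence and by $s_k$, $k<t_m$. Then $\theta_m$ is $\mathcal G$-measurable, and the $s_k$ with $k\ge t_m$ are independent of $\mathcal G$. Fix $j<N$, put $r_j=H^{-1/2}(S_j(\theta_m)-S_{j-H}(\theta_m))$, and decompose
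\[
y_{k+j}-y_{t_m-1}=U_k+Y_k,\qquad Y_k=h(x_{k+j},u_{k+j})-Q(\theta_m).
\]
The term $U_k=Q(\theta_m)-h(x_{t_m-1},u_{t_m-1})+W_{k+j}-W_{t_m-1}$ is $\mathcal G$-measurable, and $\|U_k\|\le2\sigma+\omega_m$. The variables $U_ks_k^{(i)}$ are orthogonal, so
\begin{equation}\label{noise}
\Big\|\sum_kU_ks^{(i)}_k\Big\|\le(2\sigma+\omega_m)\sqrt{K'} .
\end{equation}

Take $R$ in Lemma~\ref{lem-exp} to be at least $\sqrt{dH}$ and at least the bound on the state. Let $J=\lceil K^{1/4}\rceil$, with $m$ so large that $J\ge\max(N,H)$ and $a\le a_*$. For $k\ge t_m+2J$, apply \eqref{exp2} starting at time $k+j-J$. This gives $Y_k=aF_k+O(\rho^J+a^3)$, where
\[
F_k=\sum_{\ell=0}^Jg_\ell^Tv_{k+j-\ell}+a\,q_{J,\theta_m}(v_{k+j-J},\ldots,v_{k+j}).
\]
The vectors $F_ks_k$ are uniformly bounded. Given $\mathcal G$, each depends only on the signs with index in $(k+j-2J,\,k+j]$, and these indices exceed $t_m$. Two such vectors are therefore conditionally independent when their indices differ by at least $2J$.

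The quadratic part of $F_k$, multiplied by $s_k$, is an odd function of the signs and has conditional mean zero. The linear part gives
\[
E[F_ks_k\mid\mathcal G]=H^{-1/2}\sum_{\ell\ge0:\ 0\le j-\ell<H}g_\ell=r_j .
\]
Hence $\|\sum_{k\ge t_m+2J}(F_ks_k-r_j)\|\le C\sqrt{JK}$. For the first $2J$ indices we use $|Y_k|\le C$ and $|r_j|\le C$. Together with \eqref{noise}, this yields
\[
\|\hat r_j^{(i)}-r_j^{(i)}\|\le\frac{2\sigma+\omega_m}{a\sqrt{K'}}+C\Big(\sqrt{\frac JK}+a^2+\frac{\rho^J}a+\frac J{aK}\Big)
\le\frac{2\sigma+\omega_m}{a\sqrt{K'}}+CK^{-3/8}.
\]
The constant $C$ does not depend on $j$, $N$ or $m$.

By telescoping, $S_j(\theta_m)=\sqrt H\sum_{\ell=0}^{\lfloor j/H\rfloor}r_{j-\ell H}$, a sum of at most $\lceil N/H\rceil$ terms. So $\|\hat S_j^{(i)}-S_j^{(i)}(\theta_m)\|$ is at most $\Gamma$ times the last bound. Apply Theorem~\ref{thm-LP} and Minkowski's inequality to each component, and sum the squares over $i$.

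\subsection{Proof of Theorem~\ref{thm-main} and Corollary~\ref{cor}: the whole closed loop}\label{app-main}

\emph{Boundedness.} Enlarge $R_0$ so that $R_0\ge\sqrt{dH}$ and $R_0\ge1+\max_\Theta|l|$. Take the constants of Lemma~\ref{lem-exp} for $R=R_0$. Choose $K_*\ge2N$ with
\[
bK_*^{-1/4}\le a_*,\qquad C\big(\rho^{K_*}+bK_*^{-1/4}\big)\le1 .
\]
By \eqref{exp1} and induction, $|x_{t_m}|\le R_0$ for all $m$, and $|x_k|\le R_0+2C$ for all $k$. For a BIBS plant a deterministic bound holds for any $K_0$, since the inputs lie in a fixed bounded set. Only this bound is used below. From now on Lemma~\ref{lem-exp} is applied with a radius that exceeds it, and with $m$ large.

\emph{Mean square error.} Let $\gamma=\alpha/\beta^2$. Assumption~\ref{A2} gives
\[
|\theta+\gamma\nabla Q(\theta)-\theta^*|^2\le(1-\kappa^{-2})|\theta-\theta^*|^2,\qquad\theta\in\Theta .
\]
Put $e_m=K_m^{1/4}\|\theta_m-\theta^*\|$ and $\Delta_m=K_m^{1/4}\|\hat G_m-\nabla Q(\theta_m)\|$. The projection is nonexpansive, so
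\begin{equation}\label{rec}
e_{m+1}\le\big(\mu^{1/4}+o(1)\big)\Big[\Big(1-\frac1{2\kappa^2}\Big)e_m+\gamma\Delta_m\Big].
\end{equation}
We have $\mu^{1/4}(1-\frac1{2\kappa^2})\le1-\frac1{4\kappa^2}$ and $4\kappa^2\gamma\mu^{1/4}\le5/\alpha$. Hence
\[
\limsup e_m\le\frac5\alpha\limsup\Delta_m .
\]
The sequence $\omega_m$ is bounded, so Lemma~\ref{lem-grad} shows that $\Delta_m$, and with it $e_m$, is bounded. In particular $\|\theta_m-\theta^*\|\to0$. By \eqref{exp1},
\[
\omega_m\le C\big(\|\theta_m-\theta_{m-1}\|+a_{m-1}+\rho^{K_{m-1}-1}\big)\to0 .
\]
A second use of Lemma~\ref{lem-grad} gives $\limsup\Delta_m\le24\sqrt d\,\sigma\Gamma/b$. Therefore
\begin{equation}\label{em}
\limsup e_m\le\frac{120\sqrt d\,\sigma\Gamma}{\alpha b}.
\end{equation}

\emph{Part (i).} Since $\sum_me_m^2/m^2<\infty$, we have $K_m^{1/4}|\theta_m-\theta^*|/m\to0$ a.s. For $k$ in epoch $m$, $K_m$ has the order of $k$ and $m$ has the order of $\log k$. This proves the claim for $u_k$. Now apply \eqref{exp1} pathwise with $\theta=\theta^*$, starting at time $\lfloor k/2\rfloor$. For large $k$ it gives
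\[
|x_k-x^*|\le C\Big(\rho^{k/2}+\sup_{j\ge\lfloor k/2\rfloor}|u_j-\theta^*|\Big),
\]
which proves the claim for $x_k$.

\emph{Part (ii).} Since $E|v_k|^2=d$, for $t_m\le T<t_{m+1}$ we have
\begin{equation}\label{sum}
EL_T\le2\sum_{j=0}^m\sqrt{K_j}\,(e_j^2+db^2).
\end{equation}
Moreover, $\sum_{j\le m}\sqrt{K_j}\sim\sqrt{K_m}/(1-\mu^{-1/2})\le4\kappa^2\sqrt{K_m}$, while $T\ge t_m\sim\kappa^2K_m$. With \eqref{em} this gives \eqref{up1}. For $H=N$ we have $\Gamma=\sqrt N\le\sqrt{78\Lambda}$, and \eqref{up2} follows.

\emph{Part (iii).} Evaluate the row vector $\psi=h_x(I-A)^{-1}$ at $\theta^*$, and set $F(x,u)=h(x,u)+\psi(f(x,u)-x)$. At $(x^*,\theta^*)$ we have $F=Q(\theta^*)$, $F_x=0$ and $F_u=\nabla Q(\theta^*)^T=0$. The added term telescopes along trajectories, so
\[
\Big|\sum_{k<T}\big(Q(\theta^*)-h(x_k,u_k)\big)\Big|\le C\Big(1+L_T+\sum_{k<T}|x_k-x^*|^2\Big).
\]
By \eqref{exp1}, epoch $m$ contributes at most $C(1+K_ma_m^2+K_m|\theta_m-\theta^*|^2)$ to the last sum. This has expectation $O(\sqrt{K_m})$, and summation proves (iii).

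\emph{Corollary~\ref{cor}.} Let $N_m$ be the window length belonging to $\Lambda_m$. Since $N_m=O(m+1)$, a large $K_0$ ensures $K_m\ge2N_m$ for all $m$. The proof of boundedness is unchanged. For large $m$, the inequality of Assumption~\ref{A4} holds with $\Lambda_m$, and $N_m\le K_m^{1/4}$. The constant in Appendix~\ref{app-grad} does not depend on $N$, so $\Delta_m=O(\Lambda_m)$. Then \eqref{rec} and monotonicity give $e_m=O(\Lambda_m)$. The bound on the loss follows from \eqref{sum}. Also $\sum_m\|\theta_m-\theta^*\|^2<\infty$, so $u_k\to\theta^*$ a.s., and $x_k\to x^*$ as in part~(i).

\subsection{A testing lemma}\label{app-test}

Let $\zeta_k$ be i.i.d., with the density $\cos^2(\pi t/2)$ on $[-1,1]$ rescaled to have unit variance. Call the rescaled density $\phi$. The variance before rescaling is $\frac13-\frac2{\pi^2}$, so
\[
\int\big((\sqrt\phi)'\big)^2=\frac{\pi^2}4\Big(\frac13-\frac2{\pi^2}\Big)<\frac13 .
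\]
The \emph{affinity} of two laws is $\int\sqrt{dP\,dP'}=1-\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. It follows that, for $\nu>0$,
\begin{equation}\label{aff}
\text{the laws of $\nu\zeta_0$ and $t+\nu\zeta_0$ have affinity at least }1-\frac{t^2}{6\nu^2}.
\end{equation}
We also use Le Cam's inequality \cite[Ch.~2]{Tsy09}: if two laws have affinity $\mathcal A$, then the two error probabilities of any test between them sum to at least $1-\sqrt{1-\mathcal A^2}$.

\begin{lemma}\label{lem-test}
Let $\lambda\in[0,1)$, $\nu>0$ and $M=d\nu/(120\,\alpha(1-\lambda))$. Suppose that a controller, with seed independent of $\{\zeta_k\}_{k\ge0}$, observes
\[
z_0=\varphi_{\theta^*}(u_0)+\nu\zeta_0,\qquad
z_k=\varphi_{\theta^*}(u_k)-\lambda\varphi_{\theta^*}(u_{k-1})+\nu\zeta_k\quad(k\ge1).
\]
Then the set of $\theta^*\in\Theta$ for which
\begin{equation}\label{good}
EL_T\le M\sqrt T\quad\text{and}\quad\lambda^2EV_T\le(1-\lambda)^2M\sqrt T
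\end{equation}
hold for all large $T$ has Lebesgue measure zero.
\end{lemma}

\emph{Proof:} Suppose not. Then there are $T_0$ and a Borel set $\Omega\subset\Theta$ of positive measure on which \eqref{good} holds for all $T\ge T_0$. Put $\delta^2=8M/(d\sqrt T)$. Translation is continuous in $L^1$, so for large $T$ the sets $\Omega-\delta\varepsilon$, $\varepsilon\in\{-1,1\}^d$, have a common point $\vartheta$. Write $P_\varepsilon$ and $E_\varepsilon$ for probability and expectation when $\theta^*=\vartheta+\delta\varepsilon\in\Omega$.

Let $\hat\varepsilon_i$ be the sign of $T^{-1}\sum_{k<T}u_k^{(i)}-\vartheta^{(i)}$, taken to be $1$ at zero. If $\hat\varepsilon_i\ne\varepsilon_i$, then coordinate $i$ contributes at least $T\delta^2$ to $L_T$. Hence
\begin{equation}\label{err}
\sum_iP_\varepsilon(\hat\varepsilon_i\ne\varepsilon_i)\le\frac{M\sqrt T}{T\delta^2}=\frac d8 .
\end{equation}
Put $\chi_0=u_0-\vartheta$, and for $k\ge1$ put
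\[
\chi_k=u_k-\lambda u_{k-1}-(1-\lambda)\vartheta
=(1-\lambda)(u_k-\theta^*)+(1-\lambda)\delta\varepsilon+\lambda(u_k-u_{k-1}).
\]
Let $X_i=\sum_{k<T}(\chi_k^{(i)})^2$. By \eqref{good}, for large $T$,
\[
\sum_iE_\varepsilon X_i\le O(1)+3(1+8+1)(1-\lambda)^2M\sqrt T\le32(1-\lambda)^2M\sqrt T .
\]
With $\bar X=256(1-\lambda)^2M\sqrt T/d$, Markov's inequality gives $\sum_iP_\varepsilon(X_i>\bar X)\le d/8$. Add this to \eqref{err} and average over $i$ and $\varepsilon$. We find $i$ and two sign vectors $\varepsilon,\varepsilon'$, differing only in coordinate $i$, such that
\begin{equation}\label{edge}
P_\varepsilon(\hat\varepsilon_i\ne\varepsilon_i\text{ or }X_i>\bar X)+P_{\varepsilon'}(\hat\varepsilon_i\ne\varepsilon'_i\text{ or }X_i>\bar X)\le\frac12 .
\end{equation}

Consider the stopped experiment that records the seed, and records $z_k$, $k<T$, as long as $\sum_{j\le k}(\chi_j^{(i)})^2\le\bar X$. This condition is decided before $z_k$ is drawn. On $\{X_i\le\bar X\}$ the record determines $\hat\varepsilon_i$. By \eqref{edge}, the stopped experiment admits a test whose error probabilities sum to at most $1/2$.

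Given the past, the two laws of $z_k$ differ by a shift of size $2\alpha\delta|\chi_k^{(i)}|$. Let $1-\iota_k$ be their affinity, with $\iota_k=0$ after stopping. By \eqref{aff}, along every history,
\[
\sum_k\iota_k\le\frac{2\alpha^2\delta^2\bar X}{3\nu^2}=\frac{4096}{3\cdot120^2}<0.1 .
\]
A pathwise bound $\sum_k\iota_k\le\iota<1$ implies that the laws of the whole record have affinity at least $1-\iota$. To see this, fix the seed and use induction on the number of steps. Conditioning on the first observation gives the lower bound $(1-\iota_0)(1-(\iota-\iota_0))\ge1-\iota$.

The affinity is thus at least $0.9$. By Le Cam's inequality, the errors of every test sum to at least $1-\sqrt{0.19}>1/2$, a contradiction.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm-low}: the cost of the dynamics}\label{app-low}

Define
\[
B(z)=z\prod_{i=1}^n\frac{z-\bar\lambda_i}{1-\lambda_iz}=\sum_{j\ge0}B_jz^j .
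\]
The coefficients $B_j$ are real and decay exponentially. We have $|B|=1$ on the unit circle and $B(1)=1$. Logarithmic differentiation gives $B'(1)=\Lambda_0$. Put
\[
G(z)=\frac{1-B(z)}{\Lambda_0(1-z)}=\sum_{j\ge0}G_jz^j .
\]
Then $G(1)=1$, and $G$ is a real polynomial of degree at most $n$ divided by $\prod_i(1-\lambda_iz)$. With $z$ read as the unit delay, $G$ has a realization in companion form with $n$ states and eigenvalues $\lambda_1,\ldots,\lambda_n$. This is the required linear system.

At the point of the unit circle with angle $t$, we have $|1-B|^2=2\,\mathrm{Re}(1-B)=\sum_jB_j(2-2\cos jt)$. Therefore
\[
\Lambda_0^2\sum_jG_j^2=\sum_j\frac{B_j}{2\pi}\int_{-\pi}^\pi\frac{1-\cos jt}{1-\cos t}\,dt=\sum_jjB_j=\Lambda_0 .
\]
Let $\nu=\sigma\sqrt{\Lambda_0}$ and $W_k=\nu\sum_{j\ge0}G_j\zeta_{k-j}$, with $\zeta_k$, $k\in\mathbb Z$, as in Appendix~\ref{app-test}. This noise is bounded, stationary and ergodic, and its variance is $\sigma^2$.

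With $z_k=\varphi_{\theta^*}(u_k)+\nu\zeta_k$, the measured output is
\[
y_k=\sum_{j=0}^kG_jz_{k-j}+\nu\sum_{j>k}G_j\zeta_{k-j}.
\]
So any controller for the plant can be simulated by a controller that observes $z_k$ and has $\{\zeta_k\}_{k<0}$ in its seed. Lemma~\ref{lem-test} with $\lambda=0$ proves the theorem.

\subsection{Proof of Theorem~\ref{thm-slow}: the cost of slow probing}\label{app-slow}

For $i\ge1$ put $\lambda_i=1-4^{-i}$ and $\nu_i^2=\sigma^22^{-i}(1-\lambda_i^2)$. Take independent copies $\zeta_{i,k}$ of $\zeta_0$, and let $W_{i,k}$ be the stationary solution of
\[
W_{i,k}=\lambda_iW_{i,k-1}+\nu_i\zeta_{i,k}.
\]
Its variance is $\sigma^22^{-i}$. The series $W_k=\sum_iW_{i,k}$ converges a.s.\ and in mean square, and has variance $\sigma^2$. It is a time-invariant function of an i.i.d.\ sequence, so it is stationary and ergodic.

Fix $i$. Add to the seed the variable $W_{i,-1}$ and all components of the noise other than the $i$th. The outputs $y_0,\ldots,y_k$ can then be computed from the seed and from the observations $z_0,\ldots,z_k$ of Lemma~\ref{lem-test}, with $\lambda=\lambda_i$ and $\nu=\nu_i$. The lemma applies with
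\[
M_i=\frac{d\nu_i}{120\,\alpha(1-\lambda_i)}\ge\frac{d\sigma\,2^{i/2}}{120\,\alpha}\to\infty .
\]
If $EL_T=O(\sqrt T)$ and $EV_T=o(\sqrt T)$ at some $\theta^*$, then \eqref{good} holds there for some $i$ and all large $T$. All such $\theta^*$ lie in a countable union of null sets. This proves the theorem.

\end{document}
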